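\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Optimal Utility of Differentially Private Distributed Empirical Risk
Minimization for Every Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network minimizes an average of private convex Lipschitz losses plus a public
convex regularizer $h$, while an eavesdropper reads every message. Known utility
bounds see $h$ only through a few parameters, such as its modulus of strong
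convexity. We characterize the optimal utility loss under concentrated
differential privacy for every $h$ of superlinear growth, up to logarithmic
factors and a constant rescaling of the Lipschitz constants. It is the largest
Jensen gap of the conjugate $h^*$ over a class of bounded subgaussian vectors.
The result holds for all dimensions and sample sizes, for non-smooth losses and
fully interactive protocols, and for nodes with unequal datasets, Lipschitz
constants and privacy budgets. It shows that linear losses are essentially the
hardest. When the dimension is below the effective sample size, dual averaging
with a perturbed primal step attains the optimum. As consequences, the elastic
net and the penalties $\|x\|_p^p$ with $p\le 4/3$ admit rates that decay
quadratically in the local sample size and depend only logarithmically on the
dimension. The threshold $4/3$ is sharp.
\end{abstract}

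\noindent\emph{Key words:} Distributed optimization; differential privacy;
regularization; minimax rates; dual averaging.

\section{Introduction}

Let $n$ nodes be linked by a connected network, and let node $i$ hold a
sensitive dataset $D_i=\{\xi_i^{(1)},\dots,\xi_i^{(q_i)}\}$. The nodes wish to
solve the empirical risk minimization (ERM) problem
\begin{equation}\label{OPT}
\min_{x\in\R^m}\ \{F(x):=f(x)+h(x)\},\qquad
f(x)=\frac1n\sum_{i=1}^n\frac1{q_i}\sum_{j=1}^{q_i}l_i(x,\xi_i^{(j)}),
\end{equation}
where the losses $l_i$ are convex and Lipschitz and the convex regularizer $h$ is
public. The messages they exchange must satisfy differential privacy (DP) with
respect to each sample.

The regularizer carries the structure of the model: sparsity, constraints, a
prior, or a fit to public data. It should therefore govern how much utility is
lost to privacy. Existing analyses first summarize $h$ by a diameter, a width or
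a convexity modulus, and the summary can be very inaccurate. For example,
$\frac\mu2\|x\|^2$ and $\phi\|x\|_1+\frac\mu2\|x\|^2$ have the same modulus, yet
we will see that their optimal utility losses can differ by a factor of nearly
$m$.

This work asks for the best utility that any private protocol can guarantee
\emph{for a given $h$}.

\subsection{Related work}

Liu, Johansson and Shi \cite{LJS} studied Problem \eqref{OPT} with non-smooth $h$
by combining distributed dual averaging (DDA) \cite{DAW} with Gaussian noise and
node sampling. Their bounds depend on $h$ through its modulus or the size of the
solution. They give no lower bound, and they leave nodes with unequal datasets
and Lipschitz constants as future work. Their problem and threat model are our
starting point.

With a trusted curator, the optimal rates for Euclidean balls and for strongly
convex objectives are due to \cite{BST}. Their counterparts without a curator
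appear in \cite{DJW,LR}. Lower bounds for fully interactive local protocols were
developed in \cite{DR}, and unequal privacy budgets were treated for
nonparametric regression in \cite{CCV}.

Other geometries have mostly been approached through a norm. Talwar, Thakurta and
Zhang \cite{TTZ} bound the loss of noisy mirror descent by a Gaussian width times
a factor that depends on a chosen mirror map. The works \cite{AFKT,BGN} treat
$\ell_p$ balls, and \cite{GLLST} treats bounded or strongly convex problems in
general norms. Objective perturbation allows non-smooth regularizers but needs
smooth losses \cite{KST}. The lower bounds in this literature concern particular
domains or the worst problem in a class. We know of no earlier characterization
that applies to each regularizer.

\subsection{Contribution}

We associate with $h$ a quantity $\Gamma_h$, the largest value of
$\E h^*(\theta)-h^*(\E\theta)$ over random vectors $\theta$ that are bounded at
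the scale of the gradients and subgaussian at the scale of the privacy noise.
Theorem \ref{thm:lower} shows that no protocol beats $\Gamma_h$, even on linear
losses. Theorem \ref{thm:upper} shows that $\Gamma_h$ is attained on all convex
Lipschitz losses. Both statements hold up to an explicit logarithmic slack that
depends on neither $h$ nor $m$. Table \ref{tab} compares their scope with earlier
work.

Theorem \ref{thm:dda} gives an explicit DDA algorithm whose loss is the Gaussian
version of $\Gamma_h$. It needs no mirror map, norm or convexity modulus.
Corollary \ref{cor:het} settles the heterogeneous case for the quadratic
regularizer up to logarithms, and Corollary \ref{cor:ex} gives the rates for the
elastic net, $\ell_p$ and entropic penalties.

Two ideas drive the proofs. For the lower bound, we feed a protocol its own
posterior mean, repeatedly. Accuracy forces each repetition to nearly preserve
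the Jensen gap, while privacy forces it to halve an information cost. For the
upper bounds, we cancel the effect of the noise against the Jensen gap of a
Lipschitz envelope of $h$. This cancellation takes the place of strong convexity.

Several tools are borrowed. Solving a Bayesian problem and dualizing is standard
in online learning \cite{BDKP}, as are convex potentials of posterior means
\cite{ZL} and Gaussian smoothing of a dual potential \cite{ALST}. Bounding the
shift of a subgaussian mean by mutual information follows \cite{RZ}. A Bayes
formula for local regret in non-private linear optimization appears in
\cite{YY}. Our choice of subgaussian vectors was suggested by their domination by
Gaussians in convex order \cite{Liu,vH}, although we do not use that theorem.

\begin{table}[t]
\centering\small
\caption{Scope of some related results.}\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
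 & Trust model & Privacy & Structure used & Lower bound\\ \hline
\cite{BST} & curator & $(\varepsilon,\delta)$-DP & diameter or modulus & worst case in class\\
\cite{TTZ} & curator & $(\varepsilon,\delta)$-DP & width and mirror map & particular sets\\
\cite{LR} & no curator & $(\varepsilon,\delta)$-DP & diameter or modulus & worst case in class\\
\cite{LJS} & no curator & $(\varepsilon,\delta)$-DP & solution size or modulus & none\\ \hline
This work & either & zCDP & the function $h$ & each $h$, up to logarithms\\ \hline
\end{tabular}
\end{table}

\subsection{Outline}

Section \ref{sec:pre} fixes the model. Section \ref{sec:main} states the results,
and Section \ref{sec:proof} proves the three theorems. Section \ref{sec:concl}
lists what remains open. Lemmas and corollaries are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic setup}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\zeta\sim\mathcal N(0,I_m)$, and
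$h^*(u)=\sup_x\{\ip ux-h(x)\}$. We use standard facts of convex analysis
\cite{Roc} without comment.

\begin{assumption}\label{as}
i) $h$ is proper, closed and convex, and $h^*$ is finite on $\R^m$.
ii) Each $l_i(\cdot,\xi)$ is convex and $L_i$-Lipschitz on $\R^m$, with $L_i>0$.
\end{assumption}

Assumption \ref{as} is in force everywhere. Part i) says that $h$ grows faster
than linearly, which holds if $h$ is strongly convex or has a bounded domain. We
take the worst case over losses, so we identify a sample with its loss function.
Unequal weights on the nodes can be absorbed into the $L_i$. Put
\[
r_i=L_i/n,\qquad L=\textstyle\sum_i r_i,\qquad F^*=\min F,
\]
so that $f$ is $L$-Lipschitz.

Fix a rule that selects a subgradient of each loss at each point. Let $g_i(x)$ be
the sum of the selected subgradients at node $i$, divided by $nq_i$. Then
$\|g_i(x)\|\le r_i$ and $\sum_ig_i(x)\in\partial f(x)$. Replacing one sample
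changes $g_i(x)$ by at most $2r_i/q_i$.

\subsection{Conventional DDA and the conjugate}

Without an extra prox term, the primal step of DDA applies the map
\begin{equation}\label{eq:X}
X(u)\in\argmin_x\{h(x)-\ip ux\}=\partial h^*(u)
\end{equation}
to a weighted average $u$ of negative subgradients. The quantity
\[
\Delta(u,x)=h(x)+h^*(u)-\ip ux\ \ge 0
\]
equals $F(x)-F^*$ when $f=-\ip u\cdot$. It is convex in $u$.

We also use the convex $L$-Lipschitz envelope
\begin{equation}\label{eq:env}
h_L(x)=\min_y\{h(y)+L\|x-y\|\}=\max_{\|u\|\le L}\{\ip ux-h^*(u)\}\ \le h(x).
\end{equation}
Let $y(x)$ and $u(x)$ attain the minimum and the maximum, and let $F_L=f+h_L$.
Since $f$ is $L$-Lipschitz,
\begin{equation}\label{eq:pull}
F^*\le F(y(x))\le F_L(x)\le F(x).
\end{equation}
The map $y$ does not depend on the data, so it suffices to minimize $F_L$.

\subsection{Threat model and DP}

A \emph{protocol} starts with a public random seed and has finitely many steps.
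At each step, the seed and the earlier messages designate a node. That node draws
a message from a distribution that depends measurably on its own dataset, the
seed and the earlier messages. The \emph{transcript} $\Pi$ consists of the seed
and all messages, and the output $\hat x$ is a function of $\Pi$.

Private memory adds nothing to this model, because a node can resample its memory
given its data and the transcript. Gossip over fixed or random graphs, with any
activation schedule, is a special case when an eavesdropper sees all links.
Conversely, a connected network can run any protocol by relaying messages. The
case $n=1$ is that of a trusted curator.

\begin{definition}[\cite{BS}]
Let $\rho=(\rho_1,\dots,\rho_n)\in(0,1]^n$. A protocol satisfies
\emph{$\rho$-zero-concentrated DP} ($\rho$-zCDP) if
$\mathrm D_\alpha(\Pi(D)\,\|\,\Pi(D'))\le\alpha\rho_i$ for all $\alpha>1$, all
$i$, and all inputs $D,D'$ that differ in one sample of node $i$. Here
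$\mathrm D_\alpha$ is the R\'enyi divergence.
\end{definition}

All other samples are held fixed in this definition, so it also protects against
curious nodes. We need the following facts from \cite{BS}. Adding
$\mathcal N(0,\tau^2I)$ to a query of sensitivity $a$ costs $a^2/(2\tau^2)$.
Costs add under adaptive composition and do not grow under post-processing.
Changing $j$ samples of node $i$ changes the transcript by at most $j^2\rho_i$ in
Kullback--Leibler (KL) divergence. Finally, $\varepsilon$-DP implies
$\frac{\varepsilon^2}2$-zCDP, and $\rho_i$-zCDP implies
$(\rho_i+2\sqrt{\rho_i\log(1/\delta)},\delta)$-DP.

The \emph{optimal utility loss} is
\[
R_h(\rho)=\inf_{\rho\text{-zCDP protocols}}\ \sup_D\ \E[F(\hat x)-F^*].
\]
We write $R_h^{\rm lin}(\rho)\le R_h(\rho)$ for the same quantity when all losses
are linear.

\section{Optimal privacy--utility tradeoff}\label{sec:main}

\subsection{The conjugate gap}

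The network enters through
\[
\sigma_i=\frac{r_i}{q_i\sqrt{\rho_i}},\qquad
\sigma^2=\sum_i\sigma_i^2,\qquad
\psi_\rho(t)=\sum_i\min\{\sigma_i^2t^2,\ r_it\}.
\]
Thus node $i$ contributes either its privacy noise or its whole gradient,
whichever matters less. The effective sample size and our logarithmic factor are
\[
k=\sum_iq_i^2\rho_i,\qquad J=\lceil\log_2(18(1+k))\rceil .
\]
For \emph{identical nodes}, with $q$ samples and budget $\rho$ each, we have
$k=nq^2\rho$, $\sigma=L/\sqrt k$ and $\psi_\rho(t)=\min\{\sigma^2t^2,Lt\}$.

\begin{definition}
For $\kappa>0$, let $\mathcal P(\kappa,\rho)$ be the set of random vectors
$\theta\in\R^m$ with
\[
\|\E\theta\|\le\kappa L,\qquad
\log\E e^{\ip v{\theta-\E\theta}}\le\psi_\rho(\kappa\|v\|)\quad
\text{for all }v\in\R^m .
\]
The \emph{conjugate gap} of $h$ is
\[
\Gamma_h(\kappa,\rho)=\sup_{\theta\in\mathcal P(\kappa,\rho)}
\big\{\E h^*(\theta)-h^*(\E\theta)\big\}.
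\]
\end{definition}

Letting $\|v\|\to\infty$ shows that $\|\theta-\E\theta\|\le\kappa L$ almost
surely. The parameter $\kappa$ simply multiplies all Lipschitz constants.

\subsection{Lower and upper bounds}

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that
\[
R_h^{\rm lin}(\rho)\ \ge\ \frac{\Gamma_h(1/64,\rho)}{CJ}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
We have $R_h(\rho)\le 2\,\Gamma_h(4,\rho/J)$.
\end{theorem}

\begin{remark}
The two theorems have the following consequences.
\begin{itemize}
\item[i)] Linear losses are essentially the hardest. Indeed, $R_h(\rho)$ is at
most $2CJ$ times the optimal loss for linear losses with constants $256L_i$ and
budgets $\rho/J$. Solving a non-smooth problem privately costs about as much as
one private evaluation of the map \eqref{eq:X}.
\item[ii)] Theorem \ref{thm:lower} covers every activation schedule, while the
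protocol behind Theorem \ref{thm:upper} activates all nodes. Node sampling
therefore gains nothing here beyond the slack between the two bounds. The gain
reported in \cite{LJS} rests on an amplification lemma in which the identities of
the sampled nodes are hidden.
\end{itemize}
\end{remark}

\subsection{Private DDA with a perturbed primal step}

The protocol behind Theorem \ref{thm:upper} comes from a minimax argument and is
not efficient. Algorithm \ref{alg} is explicit. It is DDA with geometrically
increasing weights, written in terms of the normalized dual variable, and its
primal step averages \eqref{eq:X} over public Gaussian perturbations. Its utility
is governed by
\[
W_h(s)=\sup_{\|u\|\le L}\{\E h^*(u+s\zeta)-h^*(u)\},
\]
which is non-decreasing in $s\ge0$ by Jensen's inequality.

\begin{algorithm}[t]
\caption{Private DDA with a perturbed primal step}\label{alg}
\begin{algorithmic}[1]
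\Require $\Lambda\ge1$ and integers $T>\Lambda$, $M\ge1$
\State set $\eta=\Lambda/T$, $s=\sigma\sqrt{2\Lambda/(2-\eta)}$ and $z_0=0$
\For{$t=1,\dots,T$}
\State draw public independent copies $\zeta_1,\dots,\zeta_M$ of $\zeta$
\State compute $x_t=M^{-1}\sum_{j=1}^MX\big((1-\eta)z_{t-1}+s\zeta_j\big)$
\State each node $i$ releases $Y_{i,t}=g_i(x_t)+\nu_{i,t}$, where
$\nu_{i,t}\sim\mathcal N(0,2T\sigma_i^2I)$
\State set $z_t=(1-\eta)z_{t-1}-\eta\sum_iY_{i,t}$
\EndFor
\State \Return $\hat x=y(\bar x)$, where $\bar x$ averages the $x_t$ with weights
proportional to $(1-\eta)^{-t}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dda}
Suppose that the domain of $h$ has diameter at most $B$. Then Algorithm
\ref{alg} is $\rho$-zCDP, and for every input
\[
\E[F(\hat x)-F^*]\le 2W_h(2\sigma\sqrt\Lambda)
+LB\Big(2e^{-\Lambda}+\frac{L\sqrt\Lambda}{4\sigma T}+\frac2{\sqrt M}\Big).
\]
\end{theorem}

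The second term is at most a target $\alpha\le LB/2$ with
$\Lambda=O(\log(LB/\alpha))$ and with $T,M$ polynomial in $L/\sigma$ and
$LB/\alpha$. Boundedness of the domain is no restriction. One can add to $h$ the
indicator of a ball that contains $\partial h^*(u)$ for all $\|u\|\le L$, which
preserves the minimizers and does not increase $W_h$. If $h$ is itself an
indicator, then $W_h(s)$ is $s$ times the Gaussian width used in \cite{TTZ}.

The next result shows that Algorithm \ref{alg} matches Theorem \ref{thm:lower}
once $k$ exceeds $m$ by logarithmic factors.

\begin{corollary}\label{cor:opt}
In the setting of Theorem \ref{thm:dda}, suppose that the nodes are identical and
$k\ge\Lambda(\sqrt m+\sqrt{2\Lambda})^2$. Then
$W_h(2\sigma\sqrt\Lambda)\le\Gamma_h(2,\rho/\Lambda)+2LBe^{-\Lambda/2}$.
\end{corollary}

\subsection{Rates for specific regularizers}

Below, $\mu>0$, and $\tilde\Theta$ hides constants and powers of $J$ and
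$\log(2m)$. We begin with heterogeneous nodes.

\begin{corollary}\label{cor:het}
If $h(x)=\frac\mu2\|x\|^2$, then $R_h(\rho)=\tilde\Theta(d_*^2/\mu)$, where
\[
d_*=\min_{A\subseteq\{1,\dots,n\}}\Big\{\sum_{i\notin A}r_i+
\Big(m\sum_{i\in A}\sigma_i^2\Big)^{1/2}\Big\}.
\]
\end{corollary}

For identical nodes this rate is $\sigma^2\min\{m,k\}/\mu$. Other regularizers
can avoid the factor $\min\{m,k\}$, with no smoothness or sparsity assumption on
the losses.

\begin{corollary}\label{cor:ex}
Suppose that the nodes are identical and $k\ge1$, and recall that
$\sigma^2=L^2/(nq^2\rho)$.
\begin{itemize}
\item[i)] If $h(x)=\phi\|x\|_1+\frac\mu2\|x\|^2$ with $0\le\phi\le L/128$, then
\[
R_h(\rho)=\tilde\Theta\Big(\frac{\sigma^2}\mu
\min\Big\{m,\frac{L^2}{(\phi+\sigma)^2}\Big\}\Big).
\]
\item[ii)] If $h(x)=\frac\mu p\|x\|_p^p$ with $p\in(1,2]$ fixed, and
$\beta=p/(p-1)$, then
\[
R_h(\rho)=\tilde\Theta\Big(\frac{\sigma^2L^{\beta-2}}{\mu^{\beta-1}}\,
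\min\{m,k\}^{(2-\beta/2)_+}\Big).
\]
The hidden factors may depend on $p$. The exponent $(2-\beta/2)_+$ vanishes if
and only if $p\le4/3$.
\item[iii)] If $h(x)=\mu\sum_jx_j\log x_j$ on the probability simplex, $m\ge2$
and $\sigma\le\min\{\mu,L/\sqrt m\}$, then $R_h(\rho)=\tilde\Theta(\sigma^2/\mu)$.
\end{itemize}
\end{corollary}

\section{Proofs of main results}\label{sec:proof}

Two tools are shared by the proofs. The first is the privacy cost of moving the
average gradient by a distance $d\in[0,L]$:
\[
c(d)=\min\Big\{\sum_i\frac{d_i^2}{\sigma_i^2}:\ \sum_id_i=d,\
0\le d_i\le r_i\Big\}.
\]
For $t\ge0$ and $j>0$, let
\[
c^*(t)=\max_{0\le d\le L}\{td-c(d)\},\qquad
\omega_j=\max\{d\in[0,L]:c(d)\le j\}.
\]

\begin{lemma}\label{lem:c}
For $d\in[0,L]$ and $t\ge0$:
\begin{itemize}
\item[i)] $c(L)=k$, and $c(ad)\le a^2c(d)$ for $a\in[0,1]$;
\item[ii)] $c^*(t)\le\psi_\rho(t)\le c^*(2t)$, and
$c(d)=\sup_{t\ge0}\{td-c^*(t)\}$;
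\item[iii)] $d^2\le\omega_1^2(1+c(d))$, and $\sum_ir_i^2/q_i^2\le\omega_1^2$;
\item[iv)] $\psi_\rho(2t)\ge\min\{\omega_j^2t^2/j,\ \omega_jt\}$.
\end{itemize}
\end{lemma}

The second tool is the second difference $S(u,v)=h^*(u+v)+h^*(u-v)-2h^*(u)$. For
$x$ in the domain of $h$ and every integer $N\ge1$, direct expansion gives
\begin{align}
S(u,v)&=\Delta(u+v,x)+\Delta(u-v,x)-2\Delta(u,x),\label{eq:S1}\\
S(u,Nv)&=\sum_{|j|<N}(N-|j|)\,S(u+jv,v).\label{eq:S2}
\end{align}
The coefficients in \eqref{eq:S2} sum to $N^2$.

\subsection{Proof of Theorem \ref{thm:lower}}

Fix a $\rho$-zCDP protocol whose expected loss is at most $R<\infty$ on every
input with linear losses. The first lemma encodes a displacement of the gradient
in the data while revealing little about it.

\begin{lemma}\label{lem:enc}
Let $\|u\|\le L/2$. There is an input with linear losses and $f=-\ip u\cdot$
whose transcript law $P_u$ has the following property. For every $b\in(0,1/2]$,
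$d\in[0,L]$ and unit vector $e$, there is a random input with linear losses and
$f=-\ip{u+Ze}\cdot$ such that
\[
0\le Z\le bL,\qquad \E Z=bd,\qquad \operatorname{Var}Z\le b^2\omega_1^2/4,\qquad
\KL(P\,\|\,P_u)\le7c(d).
\]
Here $P$ is the law of the transcript on the random input.
\end{lemma}

The second lemma says that an accurate protocol exists only if $h^*$ is smooth at
scales above $\omega_1$.

\begin{lemma}\label{lem:S}
There is a universal constant $C_0$ such that
$S(u,v)\le C_0R\,(1+\|v\|^2/\omega_1^2)$ whenever $\|u\pm v\|\le L/2$.
\end{lemma}

Take $\theta\in\mathcal P(1/64,\rho)$ with mean $u$, so that $\|u\|\le L/64$ and
$\|\theta-u\|\le L/64$. Define its \emph{cost} by
\[
\mathcal E(\theta)=\E\,c(32\|\theta-u\|)\le k .
\]
Given $\theta$, draw an input from Lemma \ref{lem:enc} with $b=1/8$,
$d=8\|\theta-u\|$ and $e$ in the direction of $\theta-u$. Run the protocol on it,
and set
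\[
\theta'=\E[\theta\mid\Pi].
\]
By Jensen's inequality, $\theta'$ belongs to $\mathcal P(1/64,\rho)$, and its
mean is $u$.

\textbf{Accuracy preserves the gap.}
Let $\tilde\theta=u+Ze$. Then $\E\|\theta-\tilde\theta\|^2\le\omega_1^2$ and
$\E\Delta(\tilde\theta,\hat x)\le R$. Since $\|\tilde\theta-u\|\le L/8$, both
$\theta$ and $2\tilde\theta-\theta$ have norm at most $L/2$. By \eqref{eq:S1} and
Lemma \ref{lem:S},
\[
\E\Delta(\theta,\hat x)\le2\E\Delta(\tilde\theta,\hat x)
+\E S(\tilde\theta,\theta-\tilde\theta)\le(2+2C_0)R .
\]
Because $\hat x$ is a function of $\Pi$,
\[
\E[\Delta(\theta,\hat x)\mid\Pi]
=\E[h^*(\theta)\mid\Pi]+h(\hat x)-\ip{\theta'}{\hat x}
\ge\E[h^*(\theta)\mid\Pi]-h^*(\theta').
\]
Hence
\begin{equation}\label{eq:keep}
\E h^*(\theta)-\E h^*(\theta')\le(2+2C_0)R .
\end{equation}

\textbf{Privacy halves the cost.}
The Donsker--Varadhan inequality and Lemma \ref{lem:c} ii) give, for every $v$,
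\[
\KL\big(\mathrm{Law}(\theta\mid\Pi)\,\|\,\mathrm{Law}(\theta)\big)
\ge\ip v{\theta'-u}-\psi_\rho(\|v\|/64)
\ge\ip v{\theta'-u}-c^*(\|v\|/32).
\]
The supremum of the right side over $v$ is $c(32\|\theta'-u\|)$. Taking
expectations shows that $\mathcal E(\theta')$ is at most the mutual information
$I(\theta;\Pi)$. By Lemma \ref{lem:enc} and Lemma \ref{lem:c} i),
\begin{equation}\label{eq:halve}
\mathcal E(\theta')\le I(\theta;\Pi)
\le\E\,\KL\big(\mathrm{Law}(\Pi\mid\theta)\,\|\,P_u\big)
\le7\,\E\,c(8\|\theta-u\|)\le\tfrac7{16}\mathcal E(\theta).
\end{equation}

\textbf{Iteration.}
Apply the map $\theta\mapsto\theta'$ a total of $J$ times, with a fresh run of
the protocol each time, and call the result $\theta_J$. By \eqref{eq:halve},
$\mathcal E(\theta_J)\le2^{-J}k\le1$. Lemma \ref{lem:c} iii) then gives
$\E\|\theta_J-u\|^2\le\omega_1^2$. Since $\E h^*(2u-\theta_J)\ge h^*(u)$, Lemma
\ref{lem:S} yields
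\[
\E h^*(\theta_J)-h^*(u)\le\E S(u,\theta_J-u)\le2C_0R .
\]
Adding the $J$ inequalities \eqref{eq:keep}, we obtain
$\E h^*(\theta)-h^*(u)\le(2+4C_0)JR$. As $\theta$ and the protocol were
arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Write $\Gamma=\Gamma_h(4,\rho/J)$.

\textbf{Reduction to a prior.}
Every minimizer $x^*$ of $F$ lies in $\partial h^*(u^*)$ for some
$u^*\in-\partial f(x^*)$, and $\|u^*\|\le L$. So one compact convex set
$\mathcal X$ contains the minimizers for all inputs. By \eqref{eq:pull},
$F^*=\min_{\mathcal X}F_L$, and it suffices to find $\bar x\in\mathcal X$ with
small $\E[F_L(\bar x)-F^*]$.

Fix $\epsilon>0$. By the Arzel\`a--Ascoli theorem, there is a finite list of
convex $L_i$-Lipschitz functions that approximates every such function within
$\epsilon$ on $\mathcal X$, up to an additive constant. Let each node round each
of its losses to the list. This preserves privacy and changes
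$F_L(\bar x)-F^*$ by at most $2\epsilon$. Since $\epsilon$ is arbitrary, we may
assume that there are finitely many inputs.

Choosing among $\rho$-zCDP protocols with the public seed preserves $\rho$-zCDP.
The achievable vectors of expected losses thus form a bounded convex set. By the
minimax theorem, it is enough to attain average loss $2\Gamma$ under each prior
on the input $D$. Fix a prior and a minimizer $x^*=x^*(D)$. Expectations below
include the draw of $D$.

\textbf{The protocol.}
Run $J$ stages of $T\ge L^2/\min_i\sigma_i^2$ rounds each. Let $\mathcal F_t$ be
generated by the messages of the first $t$ rounds. In round $t$, the nodes
compute the posterior mean
\[
x_t=\E[x^*\mid\mathcal F_{t-1}],
\]
and node $i$ releases $Y_{i,t}=g_{i,t}+\nu_{i,t}$, where $g_{i,t}=g_i(x_t)$ and
$\nu_{i,t}\sim\mathcal N(0,2JT\sigma_i^2I)$. The result $\bar x$ is the average
of $x_t$ over the last stage.

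Gaussian densities are positive, so Bayes' rule defines $x_t$ as a fixed function
of the earlier messages, whatever the actual input. Each round costs node $i$ at
most $(2r_i/q_i)^2/(4JT\sigma_i^2)=\rho_i/(JT)$. The protocol is therefore
$\rho$-zCDP.

Let $\hat g_{i,t}=\E[g_{i,t}\mid\mathcal F_{t-1}]$, and let $g_t$ and $\hat g_t$
denote the sums over $i$. Define
\[
e_t=\E[F_L(x_t)-F^*]\ge0,\qquad G_t=\E[h(x^*)-h_L(x_t)].
\]
The sequence $x_t$ is a martingale and $h_L\le h$ is convex, so $G_t$ is
non-negative and non-increasing. Moreover,
$\E\ip{g_t}{x_t}=\E\ip{\hat g_t}{x_t}=\E\ip{\hat g_t}{x^*}$. Convexity of $f$ now
gives
\begin{equation}\label{eq:round}
e_t+G_t=\E[f(x_t)-f(x^*)]\le\E\ip{g_t}{x_t-x^*}=\E\ip{\hat g_t-g_t}{x^*}.
\end{equation}

\textbf{The prediction error of a stage.}
Consider a stage with first round $t_0$, and let $\mathcal G=\mathcal F_{t_0-1}$.
With sums over $t$ ranging over this stage, put
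\[
V=\E\Big[\frac1T\sum_t(\hat g_t-g_t)\ \Big|\ \mathcal G,D\Big].
\]
Then $\E[V\mid\mathcal G]=0$. We claim that, for all $v$,
\begin{equation}\label{eq:mgf}
\log\E[e^{\ip vV}\mid\mathcal G]
\le\sum_i\min\{2J\sigma_i^2\|v\|^2,\ 2r_i\|v\|\}.
\end{equation}

Fix $v$. Let $A$ be the set of nodes for which the first term in the minimum is
the smaller, and let $U_t=\sum_{i\in A}(\hat g_{i,t}-Y_{i,t})$. The noises of the
stage are centered and independent of $(\mathcal G,D)$, so
\[
V=\E\Big[\frac1T\sum_tU_t+\frac1T\sum_t\sum_{i\notin A}(\hat g_{i,t}-g_{i,t})\
\Big|\ \mathcal G,D\Big].
\]
The second average has norm at most $2\sum_{i\notin A}r_i$. The vector $U_t$ is
$\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, it is the sum of a centered
bounded vector and an independent Gaussian. Hoeffding's lemma gives
\[
\log\E[e^{\ip v{U_t}/T}\mid\mathcal F_{t-1}]
\le\frac{\|v\|^2}{2T^2}\Big(L^2+2JT\sum_{i\in A}\sigma_i^2\Big)
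\le\frac{2J\|v\|^2}T\sum_{i\in A}\sigma_i^2
\]
if $A\ne\emptyset$, and $U_t=0$ otherwise. Multiplying these bounds over the $T$
rounds and applying the conditional Jensen inequality proves \eqref{eq:mgf}.

\textbf{Cancellation against the Jensen gap.}
Let $u=u(x_{t_0})$ be as in \eqref{eq:env}. It is $\mathcal G$-measurable and has
norm at most $L$. By \eqref{eq:mgf}, the conditional law of $u+2V$ given
$\mathcal G$ lies in $\mathcal P(4,\rho/J)$. Together with the Fenchel--Young
inequality, this gives
\[
\E\ip{u+2V}{x^*}\le\E h^*(u+2V)+\E h(x^*)\le\Gamma+\E h^*(u)+\E h(x^*).
\]
Also $\E\ip u{x^*}=\E\ip u{x_{t_0}}=\E[h_L(x_{t_0})+h^*(u)]$. Subtracting, we get
$2\E\ip V{x^*}\le\Gamma+G_{t_0}$.

Let $Q_j$ be the average of $e_t+G_t$ over stage $j$. Since $x^*$ is a function
of $D$, \eqref{eq:round} shows that $Q_j\le\E\ip V{x^*}\le(\Gamma+G_{t_0})/2$.
For $j\ge2$, monotonicity of $G_t$ gives $G_{t_0}\le Q_{j-1}$. Hence
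\begin{equation}\label{eq:QJ}
\E[F_L(\bar x)-F^*]\le Q_J\le\Gamma+2^{-J}G_1 .
\end{equation}

\textbf{The initial gap.}
With $u=u(x_1)$ we have $G_1=\E\Delta(u,x^*)$. Since $\Delta(u^*,x^*)=0$,
\eqref{eq:S1} gives $\Delta(u,x^*)\le S(u^*,u-u^*)$.

If $\|w\|\le3L$ and $\|v\|\le\omega_1$, the uniform law on $\{w+v,w-v\}$ lies in
$\mathcal P(4,\rho/J)$. This follows from Lemma \ref{lem:c} iv) and
$\log\cosh a\le\min\{a^2,|a|\}$. For such $w$ and $v$ we thus have
$S(w,v)\le2\Gamma$. Applying \eqref{eq:S2} with
$N=\lceil2L/\omega_1\rceil\le3L/\omega_1$, and then Lemma \ref{lem:c} iii), we
find
\[
G_1\le18(L/\omega_1)^2\,\Gamma\le18(1+k)\Gamma\le2^J\Gamma .
\]
By \eqref{eq:QJ}, the average loss is at most $2\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:dda}}

Each round costs node $i$ at most $(2r_i/q_i)^2/(4T\sigma_i^2)=\rho_i/T$, which
proves privacy. For utility, write $W=W_h(2\sigma\sqrt\Lambda)$ and
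\[
H(z)=\E h^*(z+s\zeta),\qquad H_0(z)=\E h^*(z+(1-\eta)s\zeta).
\]
We have $\nabla H(z)=\E X(z+s\zeta)$. The laws of $z+s\zeta$ and $z'+s\zeta$ are
within total variation $\|z-z'\|/(2s)$, so $\nabla H$ is $B/(2s)$-Lipschitz. Note
also that $s\ge\sigma\sqrt\Lambda$ and $s':=(2-\eta)s\le2\sigma\sqrt\Lambda$.

Condition on the first $t-1$ rounds. Let $w=(1-\eta)z_{t-1}$,
$X=X(w+s\zeta)$ and $\tilde x_t=\E X$. Because $s=(1-\eta)^2s+\eta s'$,
\[
H(w)=(1-\eta)\,\E\big[\ip{z_{t-1}+(1-\eta)s\zeta}X-h(X)\big]
+\eta\,\E\big[\ip{s'\zeta}X-h(X)\big].
\]
The first expectation is at most $H_0(z_{t-1})$. With $u=u(\tilde x_t)$, the
second is at most
$\E h^*(u+s'\zeta)-\ip u{\tilde x_t}\le W-h_L(\tilde x_t)$. Thus
\begin{equation}\label{eq:H1}
H(w)\le(1-\eta)H_0(z_{t-1})+\eta\,(W-h_L(\tilde x_t)).
\end{equation}

Now condition also on $x_t$, and let $g_t=\sum_ig_i(x_t)$. The noise added to
$z_t$ has variance $2\eta^2T\sigma^2=s^2-(1-\eta)^2s^2$ per coordinate. Hence
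\begin{equation}\label{eq:H2}
\E H_0(z_t)=H(w-\eta g_t)
\le H(w)-\eta\ip{g_t}{\tilde x_t}+\frac{\eta^2L^2B}{4s}.
\end{equation}

Let $x^*$ minimize $F$, and define
$\Phi_t=H_0(z_t)-\ip{z_t}{x^*}+h(x^*)\ge\Delta(z_t,x^*)\ge0$. By convexity of $f$
and the Lipschitz bounds,
\[
\ip{g_t}{\tilde x_t-x^*}+h_L(\tilde x_t)-h(x^*)
\ge F_L(x_t)-F^*-2L\|x_t-\tilde x_t\|,
\]
and $\E\|x_t-\tilde x_t\|\le B/\sqrt M$. Combining these with \eqref{eq:H1} and
\eqref{eq:H2}, and removing the conditioning, gives
\[
\E\Phi_t+\eta\,\E[F_L(x_t)-F^*]\le(1-\eta)\E\Phi_{t-1}
+\eta\Big(W+\frac{\eta L^2B}{4s}+\frac{2LB}{\sqrt M}\Big).
\]
Multiply by $(1-\eta)^{T-t}$, sum over $t$, and divide by
$1-(1-\eta)^T\ge1/2$. Using \eqref{eq:pull} and the convexity of $F_L$, we obtain
\[
\E[F(\hat x)-F^*]\le2e^{-\Lambda}\Phi_0+W+\frac{L^2B\sqrt\Lambda}{4\sigma T}
+\frac{2LB}{\sqrt M}.
\]
Finally, $\Phi_0\le W+h(x^*)-\min h\le W+LB$ and $2e^{-\Lambda}\le1$. \qed

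\section{Conclusion}\label{sec:concl}

A single functional of the conjugate regularizer determines the price of privacy
in distributed convex ERM. It covers all dimensions, sample sizes and profiles of
nodes, and it reveals fast rates that a convexity modulus cannot detect.

Three questions remain. We do not know whether the factors $J$ are necessary. Our
upper bounds imply $(\varepsilon,\delta)$-DP, but the lower bound is proved only
for zCDP, and hence for pure DP. Lastly, when $m$ exceeds $k$ or the nodes are
unequal, our near-optimal protocol for general $h$ is not efficient.

\appendix

\section{Proof of Lemma \ref{lem:c}}

i) For $d=L$ the only feasible point is $d_i=r_i$, and its cost is $k$. The
inequality follows by scaling a minimizer.

ii) The function $c$ is convex, continuous and non-decreasing on $[0,L]$, which
gives the biconjugate formula. The maximization defining $c^*$ separates:
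\[
c^*(t)=\sum_i\max_{0\le d_i\le r_i}\{td_i-d_i^2/\sigma_i^2\}.
\]
The $i$th term is at most $\min\{\sigma_i^2t^2/4,r_it\}$. It equals
$\sigma_i^2t^2/4$ if $\sigma_i^2t\le2r_i$, and it is at least $r_it/2$ otherwise.
Both inequalities follow.

iii) The first claim is clear for $d\le\omega_1$. If $d>\omega_1$, then
$1=c(\omega_1)\le(\omega_1/d)^2c(d)$ by i). For the second claim, let
$w_i=r_i/q_i$ and $d_i=w_i^2/\|w\|\le r_i$. Then $\sum_id_i=\|w\|$ and
$\sum_id_i^2/\sigma_i^2=\sum_i\rho_iw_i^2/\|w\|^2\le1$, so $\|w\|\le\omega_1$.

iv) By i) and ii), $\psi_\rho(2t)\ge2ta\omega_j-a^2j$ for all $a\in[0,1]$. Take
$a=\min\{1,\omega_jt/j\}$. \qed

\section{Proof of Lemma \ref{lem:enc}}

Call a sample of node $i$ \emph{plain} if its loss is $-L_i\ip{u/L}\cdot$, and
\emph{marked} if its loss is $-L_i\ip{u/L+be}\cdot$. Both losses are
$L_i$-Lipschitz. Let $P_u$ be the transcript law when all samples are plain.

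Let $(d_i)$ attain $c(d)$, and put $p_i=q_id_i/r_i\le q_i$. Independently across
nodes, node $i$ marks its first $N_i\in\{\lfloor p_i\rfloor,\lceil p_i\rceil\}$
samples, where $\E N_i=p_i$. Then $Z=b\sum_ir_iN_i/q_i$. The three claims about
$Z$ follow from $\operatorname{Var}N_i\le1/4$ and Lemma \ref{lem:c} iii).

Each message depends on the data of its sender only. Hence, with respect to a
common dominating measure, the transcript has a density of the product form
$\prod_i\lambda_i(\cdot,N_i)$; compare \cite{BJKS}. By independence, $P$ has
density $\prod_i\bar\lambda_i$, where $\bar\lambda_i=\E\lambda_i(\cdot,N_i)$. Let
$P^{(i)}$ be the transcript law when $N_i$ is replaced by $0$ and the other
counts stay random. Then
\[
\KL(P\,\|\,P_u)=\sum_i\E_P\log\frac{\bar\lambda_i}{\lambda_i(\cdot,0)}
=\sum_i\KL(P\,\|\,P^{(i)}).
\]

By joint convexity, it suffices to bound the $i$th term with the other counts
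fixed. Let $P_j'$ be the transcript law when, in addition, $N_i=j$. If $p_i\ge1$,
convexity and group privacy give the bound $\rho_i\E N_i^2\le2\rho_ip_i^2$. If
$p_i<1$, then
\[
\KL\big((1-p_i)P_0'+p_iP_1'\,\|\,P_0'\big)\le p_i^2\chi^2(P_1'\,\|\,P_0')
\le p_i^2(e^{2\rho_i}-1)\le7\rho_ip_i^2 .
\]
Since $\rho_ip_i^2=d_i^2/\sigma_i^2$, the sum is at most $7c(d)$. \qed

\section{Proof of Lemma \ref{lem:S}}

By \eqref{eq:S2} with $N=\lceil8\|v\|/\omega_1\rceil$, it is enough to bound
$S:=S(u,v)$ by a universal multiple of $R$ when $0<\|v\|\le\omega_1/8$. We may
assume that $S>8R$.

Put $w=u-v$ and $e=v/\|v\|$. Apply Lemma \ref{lem:enc} at $w$, with $b=1/2$ and
$d=\omega_1$. Then $\KL(P\,\|\,P_w)\le7$, $\E Z=\omega_1/2$ and
$\operatorname{Var}Z\le\omega_1^2/16$. By Cantelli's inequality,
$Z\ge\omega_1/4\ge2\|v\|$ with probability at least $1/2$.

Let $E$ be the event $\Delta(w,\hat x)\ge S/2$. Markov's inequality gives
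$P_w(E)\le2R/S$. Outside $E$, \eqref{eq:S1} gives
$\Delta(w+2v,\hat x)>S/2>\Delta(w,\hat x)$. Convexity along the ray from $w$ then
gives $\Delta(w+Ze,\hat x)>S/2$ whenever $Z\ge2\|v\|$. Markov's inequality on the
random input therefore yields $P(E)\ge1/2-2R/S\ge1/4$. By data processing,
\[
7\ge\KL(P\,\|\,P_w)\ge P(E)\log\frac1{P_w(E)}-\log2 .
\]
Thus $P_w(E)\ge e^{-28}/16$, and $S\le32e^{28}R$. \qed

\section{Proof of Corollary \ref{cor:opt}}

Let $a=2\sigma\sqrt\Lambda$. Let $\zeta'$ equal $\zeta$ if
$\|\zeta\|\le\sqrt m+\sqrt{2\Lambda}$, and $0$ otherwise. By symmetry,
$\zeta'=\E[\zeta\mid\zeta']$. By hypothesis, $a\|\zeta'\|\le2L$. Hence
$\log\E e^{\ip v{a\zeta'}}\le\min\{a^2\|v\|^2/2,\,2L\|v\|\}$, and
$u+a\zeta'\in\mathcal P(2,\rho/\Lambda)$ for $\|u\|\le L$.

After subtracting a linear function, $h^*$ is $B$-Lipschitz. Gaussian
concentration gives $\Pr[\zeta\ne\zeta']\le e^{-\Lambda}$. By the
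Cauchy--Schwarz inequality,
\[
\E h^*(u+a\zeta)-\E h^*(u+a\zeta')\le aB\,\E\|\zeta-\zeta'\|
\le aB\sqrt m\,e^{-\Lambda/2}\le2LBe^{-\Lambda/2}.
\]
This proves the claim. \qed

\section{Proof of Corollary \ref{cor:het}}

Here the Jensen gap equals $\E\|Y\|^2/(2\mu)$, where $Y=\theta-\E\theta$.

For the upper bound, let $\theta\in\mathcal P(4,\rho/J)$ and fix $A$. Put
$r=4\sum_{i\notin A}r_i$ and $a^2=16J\sum_{i\in A}\sigma_i^2$. If $A$ is empty,
then $\|Y\|\le r$. Otherwise
\[
\log\E e^{\ip vY}\le a^2\|v\|^2+r\|v\|\le2a^2\|v\|^2+r^2/(4a^2).
\]
Averaging the exponentials over $v\sim\mathcal N(0,I/(8a^2))$ gives
$\E e^{\|Y\|^2/(16a^2)}\le2^{m/2}e^{r^2/(4a^2)}$. By Jensen's inequality,
$\E\|Y\|^2\le6ma^2+4r^2$. Theorem \ref{thm:upper} yields
$R_h(\rho)=O(Jd_*^2/\mu)$.

For the lower bound, let $\theta$ be uniform on the sphere of radius
$r=\omega_m/128$. Then
$\log\E e^{\ip v\theta}\le\min\{r^2\|v\|^2/(2m),r\|v\|\}$, so
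$\theta\in\mathcal P(1/64,\rho)$ by Lemma \ref{lem:c} iv). In view of Theorem
\ref{thm:lower}, it remains to show that $d_*\le2\omega_m$.

If $\omega_m=L$, take $A=\emptyset$. Otherwise $c(\omega_m)=m$, and the minimizer
has the form $d_i=\min\{r_i,t\sigma_i^2\}$ for some $t>0$. Let
$A=\{i:d_i<r_i\}$. Then $\sum_{i\notin A}r_i\le\omega_m$ and
$t\sum_{i\in A}\sigma_i^2\le\omega_m$, while
$m=\sum_id_i^2/\sigma_i^2\le t\omega_m$. Hence
$m\sum_{i\in A}\sigma_i^2\le\omega_m^2$. \qed

\section{Proof of Corollary \ref{cor:ex}}

By Theorems \ref{thm:lower} and \ref{thm:upper}, it suffices to estimate the
conjugate gap.

For upper bounds, take $\theta=u+Y\in\mathcal P(4,\rho/J)$ with mean $u$, and let
$s^2=32J\sigma^2$. Then
\[
\|u\|,\|Y\|\le4L,\qquad \E Y_j^2\le s^2,\qquad
\Pr[|Y_j|>t]\le2e^{-t^2/(2s^2)} .
\]

For lower bounds, let $a=\sigma/128$. Let $\theta^{N,w}$ have $N$ independent
coordinates uniform on $\{w-a,w+a\}$, and zeros elsewhere. It belongs to
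$\mathcal P(1/64,\rho)$ provided that $\sqrt N\max\{|w|,a\}\le L/64$.

\textbf{Part i).}
Here $h^*(u)=\sum_j(|u_j|-\phi)_+^2/(2\mu)$. Coordinate $j$ contributes at most
$\E Y_j^2/(2\mu)$ to the gap, so the gap is at most
$\min\{ms^2,16L^2\}/(2\mu)$. This suffices when $\phi^2<8s^2\log(2m)$.

Otherwise $\phi\ge\sigma$, and at most $64L^2/\phi^2$ coordinates have
$|u_j|>\phi/2$. By integrating the tail bound, each remaining coordinate
contributes at most
\[
\frac{\E(|Y_j|-\phi/2)_+^2}{2\mu}\le\frac{2s^2}\mu e^{-\phi^2/(8s^2)}
\le\frac{s^2}{m\mu}.
\]
So the gap is also at most $(32L^2/\phi^2+1)s^2/\mu$.

For the lower bound, take $w=\phi+a$ and
$N=\min\{m,\lfloor(L/(64w))^2\rfloor\}\ge1$. The gap of $\theta^{N,w}$ is
$Na^2/(2\mu)$.

\textbf{Part ii).}
Here $h^*(u)=\sum_j|u_j|^\beta/(\beta\mu^{\beta-1})$ with $\beta\ge2$. In this
part, constants may depend on $\beta$. Let $K=\min\{m,\lfloor k\rfloor\}$, so
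that $\sum_j\E Y_j^2\le s^2K$ and $\sigma\le L/\sqrt K$. By Taylor's formula,
$\mu^{\beta-1}$ times the gap is at most a constant times
\[
\sum_j|u_j|^{\beta-2}\,\E Y_j^2+\sum_j\E|Y_j|^\beta .
\]
If $\beta\ge4$, the first sum is at most $s^2\|u\|^{\beta-2}$. If $\beta<4$,
H\"older's inequality bounds it by
\[
\|u\|^{\beta-2}\Big(\sum_j(\E Y_j^2)^{2/(4-\beta)}\Big)^{2-\beta/2}
\le s^2\|u\|^{\beta-2}K^{2-\beta/2}.
\]
Split the second sum at $|Y_j|=\tau:=2s\sqrt{\log(2m)}$. The tail bound shows
that it is at most $\tau^{\beta-2}s^2K+O(s^\beta)$. Up to logarithms, this is
$\sigma^\beta K\le\sigma^2L^{\beta-2}K^{2-\beta/2}$.

For the lower bound, take $N\in\{1,K\}$ and $w=L/(64\sqrt N)\ge2a$. The gap of
$\theta^{N,w}$ is at least a constant times $Nw^{\beta-2}a^2/\mu^{\beta-1}$,
which has order $\sigma^2L^{\beta-2}N^{2-\beta/2}/\mu^{\beta-1}$. Choose the
better value of $N$.

\textbf{Part iii).}
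Here $h^*(u)=\mu\log\sum_je^{u_j/\mu}$. Let $\pi$ be the probability vector with
$\pi_j\propto e^{u_j/\mu}$. By Jensen's inequality, the gap satisfies
\[
\mu\,\E\log\sum_j\pi_je^{Y_j/\mu}\le\mu\log\sum_j\pi_j\E e^{Y_j/\mu}
\le\frac{16J\sigma^2}\mu .
\]
For the lower bound, take $\theta=\theta^{m,0}$. Let $\bar\theta$ be the average
of its coordinates, $b_j=(\theta_j-\bar\theta)/\mu\in[-1,1]$ and
$\Sigma=m^{-1}\sum_jb_j^2$. Since $\E\bar\theta=0$ and $e^b\ge1+b+b^2/4$ on
$[-1,1]$, the gap is
\[
\mu\,\E\log\Big(\frac1m\sum_je^{b_j}\Big)\ge\mu\,\E\log(1+\Sigma/4)
\ge\frac\mu8\,\E\Sigma=\frac{a^2}{8\mu}\Big(1-\frac1m\Big).
\]
This completes the proof. \qed

\end{document}
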